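\documentclass[onecolumn,draftclsnofoot]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\ex}{\mathbb{E}}
\DeclareMathOperator{\prob}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{The High-SNR Throughput of Flat Interference Pricing:
A $1/e$ Law for Exponential Learning and the Value of One Free Subcarrier}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A flat tariff charges the secondary users of a cognitive radio network a convex function of their aggregate interference. It fixes this aggregate but may leave open how the users divide it, and their throughput depends on that division. We determine how much throughput such tariffs can deliver when $K\geq2$ users with equal power budgets share $S$ subcarriers to a common receiver that treats interference as noise. For static Rayleigh channels, we compute the mean sum-rate of the equilibrium selected by exponential learning under a uniform price, up to an error independent of the SNR, of $K$ and of the path losses. A suitable price attains at least a fraction $1/e$ of the degrees of freedom. For statistically identical users, this is exactly the best fraction available to uniform prices as $K\to\infty$. By contrast, a linear tariff that leaves one subcarrier free has a unique equilibrium with high probability at high SNR, and attains $S-1$ degrees of freedom. If $K>S$ and the users follow exponential learning, the better of these two schemes is optimal in degrees of freedom among all flat tariffs that ignore the channel realization. Under fast Rayleigh fading these gains vanish: the sum-rate of every equilibrium of the ergodic game is bounded uniformly in the SNR and the tariff.
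\end{abstract}

\section{Introduction}
\label{sec:intro}

A primary user (PU) who leases spectrum can easily measure the total interference on each subcarrier. Attributing that interference to individual secondary users (SUs) is much harder. This makes it attractive to protect the PU with prices on aggregate interference, and such prices are a standard tool in cognitive radio \cite{PSPF10}. They also affect the secondary network, because SUs who lower their power interfere less with one another.

D'Oro, Mertikopoulos, Moustakas and Palazzo \cite{DMMP15} studied this mechanism in a multi-carrier uplink and proposed an exponential learning algorithm for the resulting game. In their simulations, the SUs' sum-rate peaks at an intermediate value of the flat price. Their uniqueness theorem, however, requires user-specific charges, or else a flat price so low that budgets are always exhausted or so high that nobody transmits. Between these extremes, they note that the equilibria may form a polytope. The sum-rate can vary over this polytope by an unbounded factor, so the benefit of a flat price depends on which equilibrium the users learn.

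Existing efficiency results concern other regimes. Without prices, the static game almost surely has a unique equilibrium, and simulations show it to be inefficient when users outnumber subcarriers \cite{MBML12}. With a continuum of subcarriers it becomes orthogonal and efficient \cite{HGW11}; a related result holds for users who adapt to every fading state \cite{LEG08}. Throughput can also be raised by restricting each user to one subcarrier \cite{PLD11}, by user-dependent prices \cite{WKC08}, or by redesigning the utilities when there are as many channels as users \cite{BL17}. To our knowledge, the throughput achievable by pricing the aggregate alone has not been determined.

In this paper, we ask \emph{how much throughput a flat price can buy}. We use the model of \cite{DMMP15} with a common power budget $P$ (Section~\ref{sec:model}). The sum capacity is $S\log P+O(1)$, so $S$ degrees of freedom are available. Our findings are as follows.
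\begin{enumerate}
\item \emph{Uniform prices (Section~\ref{sec:learning}).}
When a uniform price holds the users far below their budgets, exponential learning gives most of each subcarrier to its \emph{weakest} user. With static Rayleigh gains and a price that holds the interference at order $P^{1-x}$, the degrees of freedom per subcarrier are an explicit function $d(x)\geq x\log(1/x)$. Equality holds in the limit of many statistically identical users, and the peak is then $1/e$.
\item \emph{Optimal prices (Section~\ref{sec:optimal}).}
Leaving one subcarrier free makes the others collision-free at high SNR and yields $S-1$ degrees of freedom. For $K>S$ and generic static gains, no flat tariff guarantees more at all of its equilibria. We also find the exact optimum at the learned equilibrium when $K>S$, both with and without channel knowledge at the operator.
\item \emph{Fast fading (Section~\ref{sec:fading}).}
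In the ergodic Rayleigh game, no flat tariff yields positive degrees of freedom.
\end{enumerate}

Two of our ingredients have clear antecedents. That mirror descent converges to a Bregman projection of its starting point is known as its implicit bias \cite{GLSS18}; see \cite{Leal26,MP26} for recent work on equilibrium selection in games. Theorem~\ref{thm:selection} adapts this principle to nonsmooth tariffs, using the Fenchel coupling of \cite{MZ19}. Charging different prices for identical resources is the idea of Odlyzko's Paris Metro Pricing \cite{Odl99}. Our contribution lies in the throughput laws and their converses, Theorems~\ref{thm:law}--\ref{thm:fading}. Proofs are collected in the appendix.

\section{System Model}
\label{sec:model}

There are $K\geq2$ users and $S\geq1$ subcarriers. User $k$ has gain $g_{ks}>0$ on subcarrier $s$, normalized so that the noise power is $1$. We write $g_{\min}$ and $g_{\max}$ for the extreme gains. The feasible power profiles and the aggregate interference are
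\[
\X=\Big\{p\in\R_+^{KS}:\ \sum\nolimits_s p_{ks}\leq P\text{ for all }k\Big\},
\qquad
w_s(p)=\sum\nolimits_k g_{ks}p_{ks}.
\]
The polytope $\W=w(\X)$ is down-closed: if $0\leq w'\leq w\in\W$, then $w'\in\W$. Under single-user decoding, the rates in nats are
\[
R_{ks}=\log\frac{1+w_s}{1+w_s-g_{ks}p_{ks}},
\qquad
R_s=\sum\nolimits_k R_{ks},
\qquad
R=\sum\nolimits_s R_s .
\]

A \emph{flat tariff} is a convex, nondecreasing, Lipschitz function $\pi\colon\R_+^S\to\R_+$, and user $k$ maximizes $u_k=\sum_sR_{ks}-\pi(w)$. This is the game of \cite{DMMP15} with no user-specific charges. It has the exact potential $f(w(p))$, where
\[
f(w)=\sum\nolimits_s\log(1+w_s)-\pi(w).
\]
Being strictly concave, $f$ has a unique maximizer $w^*$ on $\W$. Every point of
\[
\N=\{p\in\X:\ w(p)=w^*\}
\]
is a Nash equilibrium. If $\pi$ is differentiable there are no others, since the users' first-order conditions together are those of the potential.

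A tariff is \emph{uniform} if $\pi(w)=\sum_s\varphi(w_s)$. Its \emph{target} $\tau$ is the maximizer of $\log(1+t)-\varphi(t)$ over $t\geq0$, with $\tau=\infty$ if $\varphi$ is constant. We always have $w_s^*\leq\tau$, and $w^*=\tau\one$ whenever $\tau\one\in\W$. The two pricing models of \cite{DMMP15}, with price $\lambda$ and a common interference tolerance $I$, are uniform:
\begin{enumerate}
\item \emph{Linear pricing} has $\varphi(t)=\lambda t/I$ and $\tau=[I/\lambda-1]_+$.
\item \emph{Violation pricing} has $\varphi(t)=\lambda[t/I-1]_+$ and $\tau=\max\{I,I/\lambda-1\}$.
\end{enumerate}
If $S\tau\leq Pg_{\min}$, then every way of dividing the received power $\tau$ on each subcarrier is an equilibrium. Equal shares give $R<2S$, whereas exclusive use gives $R=S\log(1+\tau)$.

We call the gains \emph{generic} if those on each subcarrier are distinct and, for each $s<S$, the $K$ ratios $g_{ks}/g_{kS}$ are distinct. We call them \emph{Rayleigh} if $g_{ks}=\bar g_k\xi_{ks}$, where the $\xi_{ks}$ are independent exponential variables of mean $1$ and the means $\bar g_k>0$ are arbitrary. Rayleigh gains are almost surely generic. Until Section~\ref{sec:fading}, the gains are drawn once and remain fixed during play.

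\section{Equilibrium Selection and Throughput}
\label{sec:learning}

\subsection{The learned equilibrium}

The exponential learning algorithm of \cite{DMMP15} starts from the scores $y_{ks}(1)=0$ and iterates
\begin{equation}
\label{eq:XL}\tag{XL}
p_{ks}(n)=\frac{Pe^{y_{ks}(n)}}{1+\sum_re^{y_{kr}(n)}},
\qquad
y_{ks}(n+1)=y_{ks}(n)+\gamma_ng_{ks}\left(\frac1{1+w_s(n)}-\zeta_s(n)\right).
\end{equation}
Here $w(n)=w(p(n))$, and $\zeta(n)$ is the gradient of $\pi$ at $w(n)$. At a kink of $\pi$, all users take the same subgradient. Write $p_{k0}=P-\sum_{s\geq1}p_{ks}$ for the unused power, and define the negative entropy
\[
h(p)=\sum_{k=1}^K\sum_{s=0}^Sp_{ks}\log(p_{ks}/P).
\]

\begin{theorem}
\label{thm:selection}
Let $\pi$ be a flat tariff, and let the step-sizes $\gamma_n>0$ satisfy $\gamma_n\to0$ and $\sum_n\gamma_n=\infty$. Then \eqref{eq:XL} converges to the unique minimizer $p^\pi$ of $h$ on $\N$.
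\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:selection}.
\end{IEEEproof}

We call $p^\pi$ the \emph{learned equilibrium}. The scores always have the form $y_{ks}=g_{ks}\theta_s$. When the price drives $\theta_s$ down, strong users retreat faster than weak ones, and the weakest user is left with most of the subcarrier. That user's rate is limited by the second weakest. The relevant statistic is therefore
\[
\Delta_s=g_{(2)s}/g_{(1)s}-1,
\]
where $g_{(1)s}<g_{(2)s}$ are the two smallest gains on subcarrier $s$. Call a profile \emph{slack} if some user spends less than $P/2$.

\begin{proposition}
\label{prop:rate}
For generic gains there is a constant $C$, depending on the gains but not on $P$ or $\pi$, such that whenever $p^\pi$ is slack,
\[
\left|R_s(p^\pi)-\log\frac{1+w_s^*}{1+w_s^*(w_s^*/P)^{\Delta_s}}\right|\leq C
\qquad\text{for all }s.
\]
\end{proposition}
\begin{IEEEproof}
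See Appendix~\ref{app:law}.
\end{IEEEproof}

In particular, if $w_s^*=P^{1-x}$, then subcarrier $s$ carries $\min\{1-x,x\Delta_s\}$ degrees of freedom. The first term is the limit set by noise, and the second is the limit set by the other users.

\subsection{Uniform prices and the $1/e$ law}

For Rayleigh gains, put $M=\sum_k1/\bar g_k$ and $\omega_k=1/(M\bar g_k)$, and let $\rho=P/M$ be the mean SNR of the weakest link on a subcarrier. Define $d(0)=0$ and
\begin{equation}
\label{eq:d}
d(x)=x\sum_k\frac{\omega_k}{1-\omega_k}\log\left(1+(1-\omega_k)\frac{1-x}{x}\right),
\qquad 0<x\leq1,
\end{equation}
and let $d^*=\max_{[0,1]}d$.

\begin{theorem}
\label{thm:law}
Suppose that the gains are Rayleigh, $\rho>1$ and $0<x\leq1$. Every uniform tariff with target $\tau=\rho^{1-x}$ satisfies
\begin{equation}
\label{eq:law}
\left|\frac1S\ex R(p^\pi)-d(x)\log\rho\right|\leq\frac{7+2\log S}{x}.
\end{equation}
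Moreover,
\begin{equation}
\label{eq:dbounds}
x\log\frac1x\leq d(x)\leq\frac{1}{1-\max_k\omega_k}\,x\log\frac1x .
\end{equation}
Hence $d^*\geq d(1/e)\geq1/e$ for all path losses, and $d^*\leq\frac{K}{(K-1)e}$ if the means are equal.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:law}.
\end{IEEEproof}

Thus the target $\tau=\rho^{1-1/e}$, which is about $63\%$ of $\rho$ in decibels, secures at least a fraction $1/e$ of the degrees of freedom whatever the path losses. The curve $d$ has a hump of the kind observed in \cite{DMMP15}. The constant in \eqref{eq:law} is too large, however, for a quantitative comparison with those finite-SNR simulations.

\begin{remark}
The constant $1/e$ depends only on the lower tail of the gains. Suppose they are i.i.d.\ with a continuous distribution function $G(t)\sim ct^m$ as $t\to0$. Since $G(g_{(1)s})/G(g_{(2)s})$ is uniform, $\prob(\Delta_s>u)\to(1+u)^{-m}$ as $K\to\infty$. For $m=1$, which includes Rician gains, $\ex\min\{1-x,x\Delta_s\}$ again tends to $x\log(1/x)$. For $m\neq1$ it tends to $(x-x^m)/(m-1)$, whose peak is $m^{-m/(m-1)}$.
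\end{remark}

The loss arises because the exponential map never silences a user completely. It disappears if the users adopt a map that does.

\begin{proposition}
\label{prop:euclid}
In \eqref{eq:XL}, start instead from $y_{ks}(1)=P/(S+1)$ and let $p(n)$ be the Euclidean projection of $y(n)$ onto $\X$. Take generic gains, step-sizes as in Theorem~\ref{thm:selection}, and a uniform tariff with target $\tau=P/\log P$. For all large $P$, the iterates converge to an equilibrium with $R=S\log(1+\tau)$.
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app:selection}.
\end{IEEEproof}

\section{Optimal Flat Tariffs}
\label{sec:optimal}

An operator chooses the tariff but need not control the users' algorithm. We now determine what the tariff alone can achieve.

\subsection{Leaving one subcarrier free}

For $S\geq2$ and $\tau>0$, consider linear pricing on all subcarriers but the last:
\begin{equation}
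\label{eq:free}
\pi(w)=\frac1{1+\tau}\sum\nolimits_{s<S}w_s .
\end{equation}
Power that was previously idle now has a use on subcarrier $S$. This gives each user a different opportunity cost for the priced subcarriers, although all users receive the same bill. Let $k(s)$ be the user with the largest ratio $g_{ks}/g_{kS}$.

\begin{theorem}
\label{thm:free}
Let $S\geq2$ and consider the tariff \eqref{eq:free}.
\begin{enumerate}
\item[(a)] If the gains are generic and $2\tau\sum_{s<S}1/g_{k(s),s}\leq P$, then the game has a unique Nash equilibrium. At this equilibrium no user other than $k(s)$ transmits on subcarrier $s<S$, and $R\geq(S-1)\log(\tau/2)$.
\item[(b)] If the gains are Rayleigh, $\rho_1:=\frac{K-1}{S-1}\rho\geq e^2$ and $\tau=\rho_1/\log\rho_1$, then the hypothesis of (a) holds with probability at least $1-2/\log\rho_1$, and
\[
\ex R(p^\pi)\geq(S-1)(\log\rho_1-\log\log\rho_1-3).
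\]
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:optimal}.
\end{IEEEproof}

For unit means we have $\rho_1\geq P/(2S)$, so the guarantee does not deteriorate as users are added. Its cost is that the PU has no protection on subcarrier $S$.

\subsection{Converse results}

A \emph{policy} is a family of flat tariffs $\pi_P$, one for each budget. It may depend on $K$, $S$ and the means $\bar g_k$, but not on the realized gains. Its degrees of freedom under exponential learning are
\[
D=\limsup_{P\to\infty}\frac{\ex R(p^{\pi_P})}{\log P}.
\]
A policy is \emph{uniform} if each $\pi_P$ is. It is \emph{protective} if $w^*/P\to0$ almost surely, that is, if it keeps the interference on every subcarrier well below the full-power level.

\begin{theorem}
\label{thm:blind}
Suppose that the gains are Rayleigh.
\begin{enumerate}
\item[(a)] The maximum of $D$ over protective policies is $Sd^*$.
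\item[(b)] If $K>S$, the maximum of $D$ over all policies is $\max\{S-1,Sd^*\}$.
\item[(c)] Fix $S$ and let the means be equal. For all large $K$, the maximum of $D$ over uniform policies is $Sd^*$, which tends to $S/e$ as $K\to\infty$. For free access ($\pi_P\equiv0$), $D\to0$ as $K\to\infty$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:optimal}.
\end{IEEEproof}

For equal means and $K\geq4$ we have $d^*\leq4/(3e)<1/2$, so \eqref{eq:free} is optimal whenever also $K>S\geq2$. In a crowded symmetric network with $S\geq2$, free access, the best uniform price and the best flat tariff therefore attain the fractions $0$, $1/e$ and $1-1/S$ of the degrees of freedom.

The optimum can also be found for an operator who knows the gains.

\begin{theorem}
\label{thm:informed}
Fix generic gains with $K>S$. As $P\to\infty$, with suprema taken over all flat tariffs,
\begin{align}
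\sup_\pi\ \inf_{p\text{ Nash}}R(p)&=(S-1)\log P+O(1),\label{eq:worst}\\
\sup_\pi R(p^\pi)&=\max\left\{S-1,\ \sum_s\left(1-\frac{g_{(1)s}}{g_{(2)s}}\right)\right\}\log P+O(1).\label{eq:informed}
\end{align}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:optimal}.
\end{IEEEproof}

Statement \eqref{eq:worst} involves no learning rule. For an operator who must guard against every equilibrium, giving up one degree of freedom is both necessary and sufficient.

\section{Fast Fading}
\label{sec:fading}

In the ergodic game of \cite{DMMP15}, each user chooses one power vector for all fading states and receives the utility $\ex u_k$. The throughput is then $\bar R=\ex R$. A subcarrier held by a single user is now attractive to the others, because they gain a great deal whenever its holder fades. A convex tariff cannot deter them: sharing a subcarrier smooths the aggregate interference, and so does not raise the expected charge.

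\begin{theorem}
\label{thm:fading}
Consider the ergodic game with Rayleigh gains, and let $\kappa=\max_k\bar g_k/\min_k\bar g_k$. For every $P$, every flat tariff and every Nash equilibrium,
\begin{equation}
\label{eq:fading}
\bar R\leq\frac{K}{K-1}(1+\kappa)S .
\end{equation}
The linear dependence on $\kappa$ is necessary. If $K=S=2$, $\kappa>10$ and $P$ is large, there is a linear tariff all of whose equilibria have $\bar R\geq(\kappa-10)/529$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:fading}.
\end{IEEEproof}

\section{Conclusions}

At high SNR and in static channels, a flat price raises throughput by separating the users. Under a uniform price, the separation comes from the learning rule, and exponential learning recovers a fraction $1/e$ of the degrees of freedom of a crowded symmetric Rayleigh network. With one free subcarrier, the separation comes from the users' incentives, and the fraction is $1-1/S$. Under fast Rayleigh fading, no flat tariff yields any degrees of freedom.

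Two questions remain. When $K\leq S$, our results place the optimal value of $D$ between $S-1$ and $S$ without determining it. We have also considered only the sum-rate, and the efficient equilibria above concentrate it on at most $S$ users per channel realization. It would be useful to know what fairness flat tariffs can provide.

\appendix[Technical Proofs]

\subsection{Equilibrium selection}
\label{app:selection}

For $w\in\W$, let $Q(w)$ minimize the continuous, strictly convex function $h$ on the fiber $\{p\in\X:w(p)=w\}$. Thus $p^\pi=Q(w^*)$. For $\theta\in\R^S$, put
\begin{equation}
\label{eq:Phi}
\Phi(\theta)=\max_{p\in\X}\{\langle\theta,w(p)\rangle-h(p)\}.
\end{equation}
The maximizer and the maximum are
\begin{equation}
\label{eq:gibbs}
p_{ks}(\theta)=\frac{Pe^{g_{ks}\theta_s}}{Z_k},
\qquad
\Phi(\theta)=P\sum\nolimits_k\log Z_k,
\qquad
Z_k=1+\sum\nolimits_re^{g_{kr}\theta_r}.
\end{equation}
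The gradient $\nabla\Phi(\theta)=w(p(\theta))$ is Lipschitz, and \eqref{eq:Phi} shows that $p(\theta)=Q(w(p(\theta)))$.

\begin{lemma}
\label{lem:Q}
The map $Q$ is continuous on $\W$. If $w$ is interior to $\W$, then $Q(w)=p(\theta)$ for some $\theta$.
\end{lemma}
\begin{IEEEproof}
Hoffman's bound \cite{Hof52} states that the distance from a point $q$ to a nonempty polyhedron $\{p:Bp\leq b\}$ is at most $C_B\|[Bq-b]_+\|$, where $C_B$ depends only on $B$. So if $w^j\to w$ in $\W$, there are points $q^j$ in the fiber of $w^j$ with $q^j\to Q(w)$. Any limit point $\bar p$ of $Q(w^j)$ lies in the fiber of $w$ and satisfies $h(\bar p)\leq\lim h(q^j)=h(Q(w))$. Hence $\bar p=Q(w)$.

Since $h\leq0$, we have $\Phi(\theta)-\langle\theta,w\rangle\geq\max_{w'\in\W}\langle\theta,w'-w\rangle$. For interior $w$, the left side therefore tends to infinity with $\|\theta\|$ and has a minimizer. At that point $w(p(\theta))=w$.
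\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:selection}]
By induction, $p(n)=p(\theta(n))$, where $\theta(1)=0$, $\theta(n+1)=\theta(n)+\gamma_nv(n)$ and $v_s(n)=(1+w_s(n))^{-1}-\zeta_s(n)$. The vectors $v(n)$ are uniformly bounded, and $v(n)$ is a supergradient of $f$ at $w(n)$. Define
\[
F(\theta)=h(p^\pi)+\Phi(\theta)-\langle\theta,w^*\rangle
=\sum_k\sum_{s=0}^Sp^\pi_{ks}\log\frac{p^\pi_{ks}}{p_{ks}(\theta)} .
\]
This is a relative entropy with a fixed first argument, so
\begin{equation}
\label{eq:recip}
F(\theta^j)\to0\quad\Longleftrightarrow\quad p(\theta^j)\to p^\pi .
\end{equation}
Put $F_n=F(\theta(n))$. Since $\nabla\Phi$ is Lipschitz, there is a constant $C$ with
\begin{align*}
F_{n+1}&\leq F_n+\gamma_n\langle v(n),w(n)-w^*\rangle+C\gamma_n^2\\
&\leq F_n-\gamma_n[f(w^*)-f(w(n))]+C\gamma_n^2 .
\end{align*}

Fix $\varepsilon>0$. There is a $\delta>0$ such that $F(\theta)\geq\varepsilon$ implies $f(w^*)-f(w(p(\theta)))\geq\delta$. Otherwise some sequence with $F(\theta^j)\geq\varepsilon$ would have $w(p(\theta^j))\to w^*$. Lemma~\ref{lem:Q} would then give $p(\theta^j)\to p^\pi$, contradicting \eqref{eq:recip}.

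For large $n$ it follows that $F_{n+1}\leq F_n-\gamma_n\delta/2$ if $F_n\geq\varepsilon$, and $F_{n+1}\leq2\varepsilon$ otherwise. Because $\sum\gamma_n=\infty$, the sequence falls below $\varepsilon$ at some large time, and it never again exceeds $2\varepsilon$. Hence $F_n\to0$, and \eqref{eq:recip} completes the proof.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:euclid}]
Put $c=P/(S+1)$ and replace $h$ by $\frac12\|p-c\one\|^2$. Let $q$ be its minimizer on $\N$. The scores now have the form $y_{ks}=c+g_{ks}\theta_s$. The maximizer $p=p(\theta)$ in \eqref{eq:Phi} is the projection of $y$ onto $\X$, so $\nabla\Phi$ is again Lipschitz. The map $Q$ is continuous by the same argument as before, and
\[
F(\theta)=\tfrac12\|q-p\|^2+\langle y-p,p-q\rangle .
\]
The vector $y-p$ is normal to $\X$ at $p$, so the last term is nonnegative. It vanishes when $p$ is close to $q$, because every constraint active at $p$ is then active at $q$. Thus \eqref{eq:recip} holds with $q$ in place of $p^\pi$, and the preceding proof gives $p(n)\to q$.

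For large $P$, we have $w^*=\tau\one$ and the budget constraints are inactive throughout $\N$. Put $\beta_s=(c-\tau/g_{(1)s})/g_{(1)s}$. Since $\tau=o(P)$, we have $\beta_sg_{(2)s}>c$ for large $P$. The profile $[c-\beta_sg_{ks}]_+$ then gives all of the received power $\tau$ to the weakest user on each subcarrier. It satisfies the optimality conditions for $q$, so it equals $q$.
\end{IEEEproof}

\subsection{Throughput of the learned equilibrium}
\label{app:law}

Let $J_s=w_s-\max_kg_{ks}p_{ks}$ be the interference seen by the user with the largest received power.

\begin{lemma}
\label{lem:rate}
Every profile satisfies
\[
\log\frac{1+w_s}{1+J_s}\leq R_s\leq\min\left\{\log(1+w_s),\ 2+\log\frac{1+w_s}{1+J_s}\right\}.
\]
\end{lemma}
\begin{IEEEproof}
Assume $w_s>0$. The left side is the rate of the user with the largest received power. Any other user has received power $z\leq w_s/2$ and rate at most $z/(1+w_s-z)\leq2z/w_s$. These rates sum to at most $2$. For the bound $\log(1+w_s)$, count only the users $l<k$ as interferers of user $k$; the resulting rates telescope.
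\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:rate}]
Subcarriers with $w_s^*=0$ satisfy the claim trivially. Deleting them does not change the entropy minimization, so assume $w^*>0$. A user with spare power can raise every coordinate of $w^*$, and $\W$ is down-closed. Hence $w^*$ is interior, and $p^\pi=p(\theta)$ by Lemma~\ref{lem:Q}.

A user who spends less than $P/2$ has $\sum_se^{g_{ks}\theta_s}<1$. Thus all $\theta_s$ are negative, and $1\leq Z_l\leq S+1$ for every user $l$. Write $\asymp$ for equality up to factors depending only on the gains. By \eqref{eq:gibbs}, $g_{ls}p^\pi_{ls}\asymp Pe^{g_{ls}\theta_s}$. Now $w_s^*$ is comparable to the largest received power, and $J_s$ to the second largest. Therefore
\[
w_s^*\asymp Pe^{g_{(1)s}\theta_s},
\qquad
J_s\asymp Pe^{g_{(2)s}\theta_s}\asymp w_s^*(w_s^*/P)^{\Delta_s}.
\]
The claim follows from Lemma~\ref{lem:rate}.
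\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:law}]
Fix a subcarrier $s$ and order its gains as $a_1<\dots<a_K$. Put
\[
r_j=a_j/a_1,\qquad
\Delta=r_2-1,\qquad
A=Ma_1,\qquad
N=\sum\nolimits_jr_je^{-(r_j-1)},\qquad
L=\log\rho .
\]
Note that $Pa_1=\rho A$ and $N\geq1$.

\emph{Step 1: the law of the gains.}
The variable $A$ is exponential with mean $1$. Independently of $A$, the weakest user is $k$ with probability $\omega_k$. Given both, the excesses $g_{ls}-a_1$ for $l\neq k$ are independent exponentials with means $\bar g_l$. Their minimum has rate $M(1-\omega_k)$, so
\begin{equation}
\label{eq:tail}
\prob(\Delta>u)=\sum_k\omega_k\ex e^{-(1-\omega_k)uA}=\sum_k\frac{\omega_k}{1+(1-\omega_k)u}.
\end{equation}
Integration gives
\begin{equation}
\label{eq:dmean}
\ex\min\{1-x,x\Delta\}=\int_0^{1-x}\prob(\Delta>t/x)\,dt=d(x).
\end{equation}
The right side of \eqref{eq:tail} lies between $(1+u)^{-1}$ and $(1-\max_k\omega_k)^{-1}(1+u)^{-1}$. This proves \eqref{eq:dbounds}.

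Under the same conditioning, $(g_{ls}-a_1)/a_1$ has density at most $a_1/\bar g_l$. Since $\int_0^\infty(1+u)e^{-u}du=2$, we get $\ex N\leq1+2\ex A=3$. Consequently
\begin{equation}
\label{eq:moments}
\ex\log N<1.1,
\qquad
\ex|\log A|\leq\int_0^1|\log t|\,dt+\ex[A-1]_+<1.4 .
\end{equation}

\emph{Step 2: the equilibrium on a good event.}
Let $E$ be the event $Pg_{\min}\geq4S\tau$. As $g_{\min}$ is exponential with rate $SM$, we have $\prob(E^c)\leq4S^2e^{-xL}$.

On $E$, a single user can generate $4\tau\one$. Hence $w^*=\tau\one$ is interior to $\W$ and $p^\pi=p(\theta)$. Each power is at most $\tau/g_{\min}\leq P/(4S)$, so $Z_k=P/p_{k0}\leq4/3$ and $e^{g_{ks}\theta_s}\leq1/3$. In particular, $b:=-a_1\theta_s>1$. The received power $z_j$ of the user with gain $a_j$ satisfies
\[
\tfrac12\rho Ar_je^{-br_j}\leq z_j\leq\rho Ar_je^{-br_j}.
\]
Using $z_1\leq\tau=\sum_jz_j$ and $b>1$, we obtain
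\begin{equation}
\label{eq:tau}
\tfrac12\rho Ae^{-b}\leq\tau\leq N\rho Ae^{-b},
\qquad\text{so}\qquad
-\log2\leq b-xL-\log A\leq\log N .
\end{equation}
Next, $\min\{z_1,z_2\}\leq J_s\leq\sum_{j\geq2}z_j$, and $e^{-b(r_j-1)}\leq e^{-(r_j-1)}e^{-(b-1)\Delta}$ for $j\geq2$. Together with \eqref{eq:tau}, these give
\[
\frac{\tau e^{-b\Delta}}{2N}\leq J_s\leq2N\tau e^{-(b-1)\Delta}.
\]
Let $\psi(t)=\min\{\log\tau,\Delta t\}$ for $t\geq0$. Since $\tau\geq1$, Lemma~\ref{lem:rate} yields
\begin{equation}
\label{eq:sandwich}
\psi(b-1)-\log(3N)\leq R_s\leq\psi(b)+\log(2N)+2 .
\end{equation}

\emph{Step 3: averaging.}
The function $\psi$ is concave and nondecreasing, with $\psi(0)=0$. Therefore, for $t\geq0$,
\[
|\psi(t)-\psi(xL)|\leq|t-xL|\,\frac{\psi(xL)}{xL}\leq\frac{1-x}{x}|t-xL| .
\]
By \eqref{eq:tau} and \eqref{eq:sandwich}, on $E$ we have
\[
|R_s-\psi(xL)|\leq3+\log N+\frac{1-x}{x}\big(2+\log N+|\log A|\big).
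\]
By \eqref{eq:moments}, the right side has mean at most $4.5/x$.

On $E^c$, both $R_s$ and $\psi(xL)$ lie in $[0,L+\log2]$, because $w_s^*\leq\tau\leq\rho$. This event contributes at most
\[
\log2+L\min\{1,4S^2e^{-xL}\}\leq\log2+\frac{\log(4S^2)}{x}.
\]
The two contributions sum to less than $(7+2\log S)/x$. Finally, $\ex\psi(xL)=d(x)L$ by \eqref{eq:dmean}, which proves \eqref{eq:law}.
\end{IEEEproof}

\subsection{Optimal tariffs}
\label{app:optimal}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:free}]
(a) The tariff is linear, so the equilibrium set is $\N$. Also $w_s^*\leq\tau$ for $s<S$, since $\W$ is down-closed. Define $p'$ by letting $k(s)$ alone generate $w_s^*$ on each $s<S$, with all remaining power placed on subcarrier $S$. The hypothesis ensures that $p'_{kS}\geq P/2$ for every $k$, so $p'$ is feasible. Every $p\in\N$ satisfies
\begin{align*}
w_S(p)&\leq P\sum_kg_{kS}-\sum_{s<S}\sum_k\frac{g_{kS}}{g_{ks}}\,g_{ks}p_{ks}\\
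&\leq P\sum_kg_{kS}-\sum_{s<S}\frac{g_{k(s),S}}{g_{k(s),s}}\,w_s^*=w_S(p').
\end{align*}
By genericity, equality throughout forces $p=p'$. Equality must hold, because $f$ is strictly increasing in $w_S$. Hence $\N=\{p'\}$.

User $k=k(s)$ cannot gain by moving power from subcarrier $S$ to $s$, so
\[
\frac1{1+w_s^*}-\frac1{1+\tau}\leq\frac{g_{kS}}{g_{ks}(1+w_S^*)}\leq\frac{2}{Pg_{ks}}\leq\frac1\tau .
\]
Thus $R_s=\log(1+w_s^*)\geq\log(\tau/2)$ for each $s<S$.

(b) Write $g_{ks}=\bar g_kT_kU_k$, where $T_k=\xi_{ks}+\xi_{kS}$ and $U_k=\xi_{ks}/T_k$. For fixed $s<S$ these variables are independent, each $U_k$ is uniform on $(0,1)$, and $\ex[1/T_k]=1$. The user $k(s)$ is the one with the largest $U_k$. Its identity is uniform and independent of $\max_kU_k$, and $\ex[1/\max_kU_k]=K/(K-1)$. Hence
\[
\ex[1/g_{k(s),s}]=M/(K-1).
\]
By Markov's inequality, the hypothesis of (a) fails with probability at most $2\tau/\rho_1=2/\log\rho_1$. As $2<\tau\leq\rho_1$, we conclude that
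\[
\frac{\ex R(p^\pi)}{S-1}\geq\left(1-\frac2{\log\rho_1}\right)\log\frac\tau2\geq\log\tau-3 .
\]
\end{IEEEproof}

The converses treat slack and non-slack profiles separately.

\begin{lemma}
\label{lem:collision}
Fix the gains and let $K>S$. Every profile that is not slack has $R\leq(S-1)\log P+O(1)$ as $P\to\infty$, uniformly in the profile.
\end{lemma}
\begin{IEEEproof}
Each user puts at least $P/(2S)$ on some subcarrier, and two users do so on the same one. There $J_s\geq Pg_{\min}/(2S)$ and $w_s\leq KPg_{\max}$, so $R_s=O(1)$ by Lemma~\ref{lem:rate}. Every other subcarrier carries at most $\log(1+KPg_{\max})$.
\end{IEEEproof}

\begin{lemma}
\label{lem:crowd}
Fix $S$ and consider Rayleigh gains with equal means. There are events $G_K$, with $\prob(G_K)\to1$ as $K\to\infty$, on which the following holds. For every $P$ and every uniform tariff, each non-slack $p\in\N$ has $R\leq3S$.
\end{lemma}
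\begin{IEEEproof}
Let $\mathcal K_s$ be the set of users whose largest gain is on subcarrier $s$. Let $G_K$ be the event that
\[
\sum_{k\in\mathcal K_s}\min_rg_{kr}>4g_{\max}\qquad\text{for all }s.
\]
After division by $K$, the left side converges in probability to $\bar g_1/S^2$ and the right side to $0$. So $\prob(G_K)\to1$.

On $G_K$, let $T=\{s:w_s^*\leq2Pg_{\max}\}$. A user $k\in\mathcal K_s$ with $s\in T$ does not transmit on any $r\notin T$. Otherwise that user could move a little received power from $r$ to $s$ without spending more. This would increase $f$, since $w_s^*<w_r^*$ and $f$ is a sum of identical strictly concave functions. If $T$ were nonempty, we would thus have
\[
\sum_{s\in T}w_s^*\geq\frac P2\sum_{s\in T}\sum_{k\in\mathcal K_s}\min_rg_{kr}>2Pg_{\max}|T|,
\]
a contradiction. Hence $J_s\geq w_s^*/2$ for every $s$, and Lemma~\ref{lem:rate} gives $R_s\leq2+\log2$.
\end{IEEEproof}

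\begin{IEEEproof}[Proof of Theorem~\ref{thm:blind}]
By Theorem~\ref{thm:law}, the value $Sd^*$ is attained by a policy that is both uniform and protective. By Theorem~\ref{thm:free}(b), some policy has $D\geq S-1$; for $S=1$ this is trivial. It remains to prove the upper bounds.

Fix a policy. Let $\hat w=\hat w(P)$ be the maximizer of $f$ on all of $\R_+^S$, when one exists. It is unique and does not depend on the gains. If $p^{\pi_P}$ is slack, then $\W$ contains a neighborhood of $w^*$ in $\R_+^S$. By concavity, $\hat w$ then exists and equals $w^*$.

Take a sequence $P\to\infty$ that attains the upper limit defining $D$. After passing to a subsequence, one of the following holds:
\begin{enumerate}
\item[(I)] $\hat w$ exists, $\hat w/P\to0$, and $\log(1+\hat w_s)/\log P\to1-x_s\in[0,1]$ for each $s$.
\item[(II)] Either $\hat w$ never exists, or $\hat w_s\geq cP$ for some fixed $s$ and $c>0$.
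\end{enumerate}
For $P\geq e$, the ratio $R/\log P$ is dominated by the integrable variable $\sum_s[1+\log(1+\sum_kg_{ks})]$. We may therefore compute upper limits for fixed generic gains and then take expectations.

In case (I), for large $P$ we have $w^*=\hat w$, and the equilibrium is slack. Proposition~\ref{prop:rate} gives $R_s/\log P\to\min\{1-x_s,x_s\Delta_s\}$. By \eqref{eq:dmean},
\[
D=\sum\nolimits_sd(x_s)\leq Sd^* .
\]
Under a protective policy the equilibrium is almost surely slack for large $P$, so $\hat w=w^*=o(P)$ and case (I) holds. This proves (a).

In case (II), a slack equilibrium has $w_s^*\geq cP$, and then $R_s=O(1)$ by Proposition~\ref{prop:rate}. If $K>S$, Lemma~\ref{lem:collision} covers the non-slack equilibria. Either way $R\leq(S-1)\log P+O(1)$, so $D\leq S-1$. This proves (b).

For a uniform policy in case (II), a slack equilibrium has $w^*=\tau\one$ with $\tau\geq cP$, so its entire sum-rate is $O(1)$. On $G_K$, Lemma~\ref{lem:crowd} gives the same conclusion for non-slack equilibria. Hence $D\leq S\prob(G_K^c)$. This bound tends to $0$, so for large $K$ it is below $S/e\leq Sd^*$. Free access falls under case (II), because $\hat w$ does not exist. Together with \eqref{eq:dbounds}, this proves (c).
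\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:informed}]
Theorem~\ref{thm:free}(a), with $\tau$ a small constant multiple of $P$, gives the lower bound $(S-1)\log P-O(1)$ in both statements. For $S=1$ this bound is trivial.

Next take $\pi(w)=\sum_sw_s/(1+\tau_s)$ with $\tau_s=P^{\Delta_s/(1+\Delta_s)}$. For large $P$ we have $w_s^*=\tau_s$, and the learned equilibrium is slack. Proposition~\ref{prop:rate} gives $R_s=\log\tau_s+O(1)$. Since $\Delta_s/(1+\Delta_s)=1-g_{(1)s}/g_{(2)s}$, this completes the lower bound in \eqref{eq:informed}. The upper bound follows from Lemma~\ref{lem:collision} if $p^\pi$ is not slack. If it is slack, use Proposition~\ref{prop:rate} and
\[
\frac{1+w}{1+w(w/P)^\Delta}\leq1+\min\{w,(P/w)^\Delta\}\leq1+P^{\Delta/(1+\Delta)} .
\]

For the upper bound in \eqref{eq:worst}, take any tariff and any $p\in\N$. If $p$ is not slack, apply Lemma~\ref{lem:collision}. Otherwise, let user $k$ spend less than $P/2$, choose $l\neq k$, and put $\eta=g_{\min}/(2Kg_{\max})$. Since $\sum_sw_s^*\leq KPg_{\max}$, any one user can generate $\eta w^*$ with power at most $P/2$.

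Starting from $(1-\eta)p$, let user $k$ add the received powers $(\eta-\eta^2)w^*$, and let user $l$ add $\eta^2w^*$. User $k$ then spends at most $P$, and user $l$ at most $(1-\eta)P+\eta P/2$. The new profile therefore lies in $\N$. It has $J_s\geq\eta^2w_s^*$ for all $s$, so its sum-rate is $O(1)$ by Lemma~\ref{lem:rate}.
\end{IEEEproof}

\subsection{Fast fading}
\label{app:fading}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:fading}]
Let $p\neq0$ be an equilibrium. Delete the unused subcarriers and restrict $\pi$ accordingly; $p$ remains an equilibrium. Put $z_{ks}=\bar g_kp_{ks}$, so that $w_s=\sum_kz_{ks}\xi_{ks}$.

\emph{Step 1: marginal prices.}
The vector $w$ now has a density, so the convex function $\pi$ is almost surely differentiable at $w$. By dominated convergence, the directional derivatives of $\Pi(z)=\ex\pi(w)$ at $z$ are linear in the direction, with coefficients $c_{ks}=\ex[\xi_{ks}\partial_s\pi(w)]\geq0$. The function $\Pi$ is convex and is unchanged when $z_{ks}$ and $z_{ls}$ are exchanged. Hence $(z_{ks}-z_{ls})(c_{ks}-c_{ls})\geq0$. If $z_{ks}=z_{ls}$, then $c_{ks}=c_{ls}$ by symmetry. Thus
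\begin{equation}
\label{eq:schur}
z_{ls}\leq z_{ks}\quad\Longrightarrow\quad c_{ls}\leq c_{ks}.
\end{equation}

Let $m_{ks}=\ex[\xi_{ks}/(1+w_s)]$, and note that $\sum_kz_{ks}m_{ks}\leq1$. The users' optimality conditions provide multipliers $\mu_k\geq0$ with $\mu_k(P-\sum_sp_{ks})=0$ and
\begin{equation}
\label{eq:kkt}
m_{ks}-c_{ks}\leq\mu_k/\bar g_k,\qquad\text{with equality if }z_{ks}>0 .
\end{equation}
Multiplying by $z_{ks}$ and summing gives $P\sum_k\mu_k\leq S$. Therefore
\begin{equation}
\label{eq:nu}
\nu:=\sum_k\frac{\mu_k}{\bar g_k}\leq\frac{S}{P\min_k\bar g_k}.
\end{equation}

\emph{Step 2: two properties of Rayleigh fading.}
Fix $s$, and drop this index from $w$, $z$, $m$ and $c$. We use the Laplace transform method of \cite{Ham10}. Let
\[
\phi(t)=\ex e^{-t(1+w)}=e^{-t}\prod\nolimits_k(1+tz_k)^{-1},
\qquad
m_0=\int_0^\infty\phi(t)\,dt .
\]
Then $m_k=\int_0^\infty\phi(t)(1+tz_k)^{-1}dt$. The formula $\log(a/b)=\int_0^\infty(e^{-tb}-e^{-ta})\,dt/t$ gives
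\begin{equation}
\label{eq:ergrate}
\ex R_{ks}=\int_0^\infty\frac{(1+tz_k)\phi(t)-\phi(t)}{t}\,dt=z_km_0 .
\end{equation}
Since $-\phi'/\phi=1+\sum_kz_k/(1+tz_k)$, integration by parts gives
\begin{equation}
\label{eq:parts}
\sum_k(m_0-m_k)=\int_0^\infty t\phi(t)\sum_k\frac{z_k}{1+tz_k}\,dt\leq-\int_0^\infty t\phi'(t)\,dt=m_0 .
\end{equation}

\emph{Step 3: the upper bound.}
Let user $j$ have the largest $z_j$, and put $\bar w_s=\sum_kz_k$. Then $m_j$ is the smallest of the $m_k$, so $\bar w_sm_j\leq1$. As $z_j>0$, \eqref{eq:schur} and \eqref{eq:kkt} give, for every $k$,
\[
m_k\leq c_k+\mu_k/\bar g_k\leq c_j+\mu_k/\bar g_k\leq m_j+\mu_k/\bar g_k .
\]
By \eqref{eq:parts}, $(K-1)m_0\leq\sum_km_k\leq Km_j+\nu$. Combining this with \eqref{eq:ergrate},
\[
\ex R_s=\bar w_sm_0\leq\frac{K+\nu\bar w_s}{K-1}.
\]
Summing over $s$, and using \eqref{eq:nu} and $\sum_s\bar w_s\leq KP\max_k\bar g_k$, proves \eqref{eq:fading}.

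\emph{Step 4: the example.}
Let $K=S=2$. After rescaling $P$, we may take $\bar g_1=\kappa$ and $\bar g_2=1$. Let $P\geq1$ and $\pi(w)=\lambda w_1$ with $\lambda=1/(10P)$.

Consider subcarrier $1$, where $z_2\leq P$. If $z_1>0$, then $m_1\geq\lambda$ and $z_1m_1\leq1$; so $z_1\leq10P$ in any case. We use $(1+tz)^{-1}\geq e^{-tz}$ in the integrals of Step 2. If $z_1\leq2P$, then
\[
\mu_2\geq m_2-\lambda\geq\frac1{1+z_1+2z_2}-\lambda\geq\frac1{10P}.
\]
If $z_1>2P$, then
\[
\mu_2\geq m_2-m_1=\int_0^\infty\frac{(z_1-z_2)\,t\,\phi(t)}{(1+tz_1)(1+tz_2)}\,dt
\geq\frac{z_1-z_2}{(1+2z_1+2z_2)^2}\geq\frac1{529P}.
\]

Subcarrier $2$ is free, so user $1$ spends its whole budget and has mean received power at least $(\kappa-10)P$ there. For large $P$, user $2$ must also transmit there, since otherwise \eqref{eq:fading} would fail. On that subcarrier we thus have $m_0\geq m_2=\mu_2\geq1/(529P)$. By \eqref{eq:ergrate}, $\bar R\geq(\kappa-10)/529$.
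\end{IEEEproof}

\end{document}
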